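# UNIFORMLY CONTINUOUS SLACK VARIABLES LOWER THE ORDER OF STRONGLY $p$-REGULAR INEQUALITIES IN HILBERT SPACE BY ONE, BUT NOT ALWAYS BY TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far slack variables can reduce the theory of $p$-regular constraints to the theory of a lower order. All variables and constraint values lie in Hilbert spaces, and regularity is understood in the strong (uniform) sense. For $p\ge3$, a $p$-regular system of finitely many smooth inequalities has a $(p-1)$-regular reformulation with Lipschitz slack variables. In finite dimensions it has a 2-regular one. Our main result is a lower bound. For each $p\ge4$ we construct one homogeneous $p$-regular inequality that has no regular reformulation of order at most $p-2$ whose slack variables admit a scale-invariant modulus of continuity. The reformulation may use infinitely many slack variables, equations and inequalities. Along the finite-dimensional sections of this inequality, the constants of such reformulations cannot stay bounded. The continuity assumption is sharp in the sense that the same inequality has a 2-regular reformulation with merely continuous slack variables.

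Keywords: degeneracy, $p$-regularity, slack variables, constraint qualifications, Hilbert space, Gaussian polynomials

AMS Subject Classification: 90C30, 90C48, 49K27, 46G25.

## 1. Introduction

Let $X$ be a Hilbert space, and let $x^*=0$ be a point at which all constraints of the problem

$$\underset{x\in X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_1(x)\ge0,\dots,g_m(x)\ge0 \tag{1}$$

are active. If the classical constraint qualifications fail there, a local minimizer need not satisfy the Karush–Kuhn–Tucker conditions. For $X=\mathbb R^n$, Brezhneva and Tret'yakov [3] give optimality conditions under a substitute called *$p$-regularity*, which involves derivatives of the constraints up to order $p$. One of their tools is the passage from $g_i(x)\ge0$ to $g_i(x)=s_i^p$ for even $p$. They emphasize the case $p>2$, which second-order theories such as [9] do not cover. They also point to applications to discretized problems and to extensions to infinite dimensions.

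Slack variables, however, can change the order of a constraint. In $\mathbb R^n$, new variables for the monomials make every smooth $p$-regular system 2-regular (Theorem 3.2). This suggests that the order $p$ in [3] might always be improved to 2. To be useful for fine discretizations, such an improvement should not depend on the dimension.

The *goal of this paper* is to find how far the order can be lowered independently of the dimension. We use the strong form of regularity and take slack variables from an arbitrary Hilbert space. The results are as follows.

1. For $p\ge3$, every strongly $p$-regular system (1) of class $C^\infty$ has a strongly $(p-1)$-regular reformulation with a Lipschitz slack function (Theorem 3.2).
2. For $p\ge4$, there is a strongly $p$-regular inequality with no strongly regular reformulation of order at most $p-2$ whose slack function has a modulus of continuity in the sense of Definition 2.3 (Theorem 4.2). This covers Lipschitz slack functions and Hölder ones such as $g^{1/p}$.
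3. The same inequality has a strongly 2-regular reformulation with a continuous slack function (Theorem 5.1).

For example, when $p=4$ the inequality is

$$t^4-|u|^4+\varepsilon\varphi(u)\ge0,\qquad (t,u)\in\mathbb R\times\ell^2,$$

where $\varphi$ is a bounded quartic form built from random signs.

Random forms are a familiar source of counterexamples to factorization [1, 21]. The difficulty here is that slack variables are defined only implicitly and need not be differentiable. We construct an operator on Gaussian polynomials that acts almost like the generator of a measure-preserving flow on all multilinear forms with fewer than $p$ arguments. Its exponential therefore almost preserves every constraint of degree at most $p-2$. Yet it changes the mean of $\varphi$ by a fixed amount.

Section 2 contains definitions and two auxiliary lemmas. Sections 3, 4 and 5 prove the three results above. Section 6 gives examples, and Section 7 discusses related work.

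**Notation.** Hilbert spaces are real and separable, and may be finite-dimensional. Their norms are written $|\cdot|$. A polynomial of degree at most $q$ is a map $Q(h)=\sum_{d\le q}B_d[h]^d$ with bounded symmetric $d$-linear maps $B_d$, and $\|Q\|=\sum_d\|B_d\|$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. For a random vector $w$ we put $\|w\|_r=(\mathbb E|w|^r)^{1/r}$. All constants may depend on $p$.

## 2. Strong regularity and slack variables

### 2.1. Main definitions

Let $I$ be a finite or countable set, partitioned into a set $I_0$ of equations and a set $I_+$ of inequalities. For $v\in\ell^2(I)$ define the *residual* $v^-$ by

$$v_i^-=v_i\quad(i\in I_0),\qquad v_i^-=\min(v_i,0)\quad(i\in I_+).$$

The map $v\mapsto v^-$ is 1-Lipschitz, and the gradient of $|v^-|^2$ is $2v^-$.

**Definition 2.1.** A *system of order at most $q$* is a $C^{q+1}$ map $G$ from a neighborhood of $0$ in a Hilbert space to $\ell^2(I)$, together with numbers $q_i\in\{1,\dots,q\}$ such that $G_i^{(j)}(0)=0$ for $0\le j<q_i$. Its *feasible set* is $Z=\{z:G(z)^-=0\}$. Its *leading part* is the polynomial $Q$ with components

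$$Q_i(h)=\frac1{q_i!}\,G_i^{(q_i)}(0)[h]^{q_i}.$$

Put $G_i^\tau(h)=\tau^{-q_i}G_i(\tau h)$. Taylor's formula, applied to each group of components with the same $q_i$, gives

$$G^\tau\to Q,\quad (G^\tau)'\to Q'\quad\text{uniformly on bounded sets as }\tau\downarrow0. \tag{2}$$

**Definition 2.2.** Such a system is *strongly $q$-regular with constant* $\alpha>0$ if

$$|Q'(h)^*\lambda|\ge\alpha|\lambda|$$

whenever $|h|=1$, $|Q(h)^-|\le\alpha$, and $\lambda\in\ell^2(I)$ is supported in $I_0\cup\{i:Q_i(h)\le\alpha\}$.

For equations this is the strong regularity of $p$-regularity theory [20]. For finitely many inequalities in $\mathbb R^n$, compactness shows that it is equivalent to the condition of [3, Definition 4.7]: the active gradients of $Q$ are independent at each $h\ne0$ with $Q(h)\ge0$.

**Definition 2.3.** Let $0\in S\subset X$. A *reformulation* of $S$ consists of a system on $X\times Y$, where $Y$ is a Hilbert space, and a *slack function* $s$ with values in $Y$, defined on $S$ near $0$. We require that:

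- every $(x,y)\in Z$ close enough to the origin has $x\in S$;
- $(x,s(x))\in Z$ and $|s(x)|\le\kappa|x|$ for some constant $\kappa$.

The slack function *has modulus* $\omega$ if, for all small $\tau>0$,

$$|s(\tau x)-s(\tau x')|\le\tau\,\omega(|x-x'|)\quad\text{whenever } |x|,|x'|\le1,\ \ \tau x,\tau x'\in S. \tag{3}$$

For every objective $f(x)$, the origin is a local minimizer on $S$ if and only if it is one on $Z$. A Lipschitz slack function has a linear modulus. If $S$ is a cone and $s$ is positively homogeneous, then (3) says that $s$ is uniformly continuous on the part of $S$ in the unit ball.

### 2.2. An error bound

The lower bound uses regularity only through the following lemma of Lyusternik type.

**Lemma 2.4.** *Given $q$, $\alpha>0$, $R\ge1$ and $0<\eta\le1/2$, there is $\delta>0$ with the following property. Suppose that a system is strongly $q$-regular with constant $\alpha$, that $1\le|h|\le R$, and that $|Q(h)^-|\le\delta$. Then for every small $\tau>0$ there is $h'$ with $|h'-h|\le\eta$ and $\tau h'\in Z$.*

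*Proof.* By homogeneity, the condition of Definition 2.2 holds at all points of norm between $1/2$ and $R+1$, with a constant $\alpha'=\alpha'(q,\alpha,R)$ in place of $\alpha$. Put $\delta=\alpha'\eta/9$. For small $\tau$, the maps $G^\tau$ and $(G^\tau)'$ are within $\delta$ of $Q$ and $Q'$ on the closed ball of radius $\eta$ about $h$.

Let $\psi=|(G^\tau)^-|$ on this ball, so that $\psi(h)\le2\delta$. Ekeland's principle [6] gives a point $h'$ that minimizes $\psi+\frac{\alpha'}4|\cdot-h'|$ and satisfies

$$\psi(h')+\tfrac{\alpha'}4|h'-h|\le2\delta.$$

In particular, $h'$ is interior to the ball.

Suppose that $\psi(h')>0$. Then $\nabla\psi(h')=(G^\tau)'(h')^*\lambda$, where $\lambda=G^\tau(h')^-/\psi(h')$. This unit vector is supported in $I_0\cup\{i:Q_i(h')\le\delta\}$, and $|Q(h')^-|\le3\delta\le\alpha'$. Hence $|\nabla\psi(h')|\ge\alpha'-\delta>\alpha'/4$, contrary to the minimality of $h'$. So $\psi(h')=0$. ∎

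### 2.3. Gaussian polynomials

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. We use the following facts from [10].

A square-integrable function with values in a Hilbert space has an orthogonal Hermite expansion $w=\sum_{j\ge0}w_j$. We call $j$ the *level* of $w_j$. The derivative $\partial_i$ lowers the level by one, and its adjoint $\partial_i^*=\xi_i-\partial_i$ raises it by one. For $-1<\rho<1$, Mehler's formula states that

$$P_\rho w(\xi):=\sum_j\rho^jw_j(\xi)=\mathbb E_{\xi'}\,w\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big),$$

where $\xi'$ is an independent copy of $\xi$. A polynomial $w$ of degree at most $k$ satisfies

$$\sum_i\|\partial_iw\|_2^2\le k\|w\|_2^2,\qquad \|\partial_i^*w\|_2^2=\|\partial_iw\|_2^2+\|w\|_2^2, \tag{4}$$

$$\|w\|_{2p}\le(2p-1)^{k/2}\|w\|_2. \tag{5}$$

Inequality (5) follows from hypercontractivity. It holds for Hilbert space values because $|P_\rho w|\le P_\rho|w|$.

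**Lemma 2.5.** *Given $\kappa,\eta>0$ and a modulus $\omega$, there is a degree $k$, independent of $N$ and of the Hilbert space $Y$, with the following property. If $\sigma:\mathbb R^N\to Y$ satisfies $|\sigma|\le\kappa$ and $|\sigma(u)-\sigma(u')|\le\omega(|u-u'|)$, then some polynomial $\tilde w$ of degree at most $k$ satisfies*

$$\|\sigma(\xi/\sqrt N)-\tilde w(\xi)\|_{2p}\le\eta.$$

*Proof.* We may take $\kappa=1$. Put $w(\xi)=\sigma(\xi/\sqrt N)$. The mean square distance between $\xi/\sqrt N$ and $(\rho\xi+\sqrt{1-\rho^2}\,\xi')/\sqrt N$ is $2(1-\rho)$. By Mehler's formula and Markov's inequality, some $\rho\in(0,1)$ depending only on $p,\omega,\eta$ satisfies $\|P_\rho w-w\|_{2p}\le\eta/2$. It remains to approximate $P_\rho w$.

For almost every $\xi$, the series $W(\zeta)=\sum_j\zeta^jw_j(\xi)$ is holomorphic in $|\zeta|<1$, with values in the complexification of $Y$. It satisfies $|W|\le1$ on the real diameter.

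Fix $\rho_1\in(\rho,1)$, and let $\zeta$ lie in the upper or lower half of the disc of radius $\rho_1$. Let $\mu_\zeta$ be the harmonic measure of that half-disc, restricted to the circular arc. Since $\log^+|W|$ is subharmonic and vanishes on the diameter,

$$\log^+|W(\zeta)|\le\int\log^+|W|\,d\mu_\zeta.$$

If $\mu_\zeta$ has mass at most $1/p$, Jensen's inequality bounds $|W(\zeta)|^{2p}$ by the $\mu_\zeta$-average of $\max(1,|W|^2)$. This average has expectation at most 2. The mass of $\mu_\zeta$ tends to zero as $\zeta$ approaches $[0,\rho]$. Thus $\|W(\zeta)\|_{2p}\le2$ on a connected open neighborhood $\Omega$ of $[0,\rho]$ that depends only on $p$ and $\rho$.

Let $\ell$ be a functional of norm one on $L^{2p}(Y)$ that annihilates the polynomials of degree at most $k$. The function $\ell(W(\zeta))$ is bounded by 2 on $\Omega$. It is holomorphic, with Taylor coefficients $\ell(w_j)$ at zero, as one sees by approximating the density of $\ell$ by bounded functions. So it has a zero of order greater than $k$ at the origin.

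By Montel's theorem and the identity theorem, the values at $\rho$ of all such functions tend uniformly to zero as $k\to\infty$. Choose $k$ so that they are at most $\eta/4$ in absolute value. By the Hahn–Banach theorem, $P_\rho w$ is within $\eta/2$ of a polynomial of degree at most $k$. ∎

## 3. Lowering the order with Lipschitz slack variables

Our constructions compute the constraints step by step on the unit sphere and then homogenize.

Let $q\ge2$, and let $Y_0,\dots,Y_L$ be Hilbert spaces with $Y_L=\mathbb R^m$. Starting from $v\in X$ and $y_0\in Y_0$, consider a recursion

$$y_l=B_l(v,y_0,\dots,y_{l-1};x)\in Y_l,\qquad l=1,\dots,L. \tag{6}$$

Each $B_l$ is a polynomial of degree at most $q$ whose coefficients are $C^\infty$ functions of a parameter $x$ near $0\in X$. Denote the resulting value of $y_L$ by $\beta(v,y_0;x)$.

**Lemma 3.1.** *Let $0\in S\subset X$, and assume the following.*

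*(a) A small $x\neq0$ lies in $S$ if and only if $\beta(x/|x|,y_0;x)\ge0$ for some unit vector $y_0$.*

*(b) There is $\alpha>0$ such that, at all unit vectors $v,y_0$ with $\min_i\beta_i(v,y_0;0)\ge-\alpha$, the derivative in $v$ of the components with $\beta_i\le\alpha$, restricted to $v^\perp$, has a right inverse of norm at most $1/\alpha$.*

*Then, for large $R$, the following system in the variables $x$, $r\in\mathbb R$ and $y=(y_0,\dots,y_L)$ gives a strongly $q$-regular reformulation of $S$:*

$$\begin{gathered} r\ge0,\qquad R^2r^2-|y|^2\ge0,\qquad y_L\ge0,\qquad |x|^2=r^2,\qquad |y_0|^2=r^2,\\ r^{q-1}y_l=r^qB_l(x/r,y_0/r,\dots,y_{l-1}/r;x),\qquad l=1,\dots,L. \end{gathered} \tag{7}$$

*Proof.* The last equations are homogeneous of degree $q$ in $(x,r,y)$, with coefficients that are smooth in $x$. Their leading parts are obtained by setting the parameter equal to zero. Choose $R$ so that (6) gives $|y|^2\le R^2-1$ for all unit $v,y_0$ and all small $x$.

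A solution of (7) with $r=0$ is zero. For any other solution, $r=|x|>0$ and $y/r$ obeys (6) with $v=x/|x|$. By (a), the system is a reformulation.

Now let $h$ be a unit vector at which the leading part has residual at most $\delta$, where $\delta\to0$. Then $r\ge-\delta$ and $1\le(2+R^2)r^2+2\delta$. So $r$ is bounded below by a positive constant, and we may rescale to $r=1$. The equations are triangular, so the rescaled point is within $O(\delta)$ of an exact solution $(v,1,y)$ of the leading equations. At that solution the left sides of the first two inequalities are at least 1, and $y_L\ge-O(\delta)$.

There the linearized equations can be solved successively, which gives a uniformly bounded right inverse. Moreover, each $\dot v\perp v$ extends to a vector of norm $O(|\dot v|)$ in their kernel whose last component is $\beta_v'\dot v$. By (b), the derivative of the equations together with the nearly active inequalities has a uniformly bounded right inverse. This persists under a perturbation of size $O(\delta)$, which proves strong regularity. ∎

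All solutions of (7) satisfy $|(r,y)|\le C|x|$. Hence these reformulations preserve quadratic growth of the objective as well as local minimality.

**Theorem 3.2** (Reduction of the order)**.** *Let the constraints of (1) be of class $C^\infty$ and strongly $p$-regular, with $p\ge3$. Then the feasible set has a strongly $(p-1)$-regular reformulation with a Lipschitz slack function. If $\dim X<\infty$, it has a strongly 2-regular one with a Lipschitz slack function.*

*Proof.* Let $p_i\le p$ be the order of $g_i$. Taylor's formula gives $g_i(x)=T_i(x)[x]^{p_i}$, where the $p_i$-linear form $T_i(x)$ is smooth in $x$. Take $Y_0=\mathbb R$ and $\beta_i=T_i(x)[v]^{p_i}$.

Condition (a) is clear. By Euler's identity, at $x=0$ the radial part of $\nabla_v\beta_i$ is $p_i\beta_iv$. This is small for nearly active components, so strong $p$-regularity gives (b).

We can compute $\beta$ in two steps. First form the vectors $T_i(x)[v]^{p_i-1}\in X$, and then take their inner products with $v$. Both steps have degree at most $p-1$.

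If $\dim X<\infty$, form $v^{\otimes2},\dots,v^{\otimes p}$ by quadratic steps instead. Each $\beta_i$ is then a bounded linear function of $v^{\otimes p_i}$.

In both cases, choosing $y_0=1$ in (6) gives a slack function $|x|\,\sigma(x/|x|,x)$ with $\sigma$ bounded and Lipschitz. Such a function is Lipschitz. ∎

## 4. The lower bound

Throughout this section, $p\ge4$.

### 4.1. The constraint and the main theorem

For $\Gamma\in(\mathbb R^n)^{\otimes p}$, let $\|\Gamma\|$ be its norm as a $p$-linear form. For $D\subset\{1,\dots,p\}$, let $\|\Gamma\|_D$ be its operator norm as a matrix whose rows are indexed by the positions in $D$ and whose columns are indexed by the other positions.

**Lemma 4.1.** *There is $C_0$ such that for each $n$ some tensor $\Gamma_n$ with entries $\pm1$ satisfies*

$$\|\Gamma_n\|\le C_0n^{1/2},\qquad \|\Gamma_n\|_D\le C_0n^{(p-2)/2}\quad\text{for }2\le|D|\le p-2.$$

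*Proof.* Choose independent uniform signs. By Hoeffding's inequality, the inner product with a fixed unit tensor exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/2}$. Each norm in question is at most twice the maximum over a product of $1/(2p)$-nets of unit spheres. These products have $e^{O(n)}$ and $e^{O(n^{p-2})}$ points, respectively. A union bound completes the proof. ∎

For $u=(u^1,\dots,u^p)\in H_n=(\mathbb R^n)^p$, put

$$\varphi_n(u)=C_0^{-1}n^{-1/2}\,\Gamma_n(u^1,\dots,u^p).$$

Let $H$ be the Hilbert sum of the spaces $H_n$, and let $\varphi=\sum_n\varphi_n$ on $H$. This form comes from a $p$-linear form of norm at most one. Let $e\in\{0,1\}$ have the parity of $p$. On $X=\mathbb R\times H$ define

$$g_0(t,u)=t^p-t^e|u|^{p-e},\qquad g(t,u)=g_0(t,u)+\varepsilon\varphi(u). \tag{8}$$

The quantity $|\nabla g_0|$ depends only on $(t,|u|)$ and vanishes only at the origin. We fix $\varepsilon=\varepsilon(p)\in(0,1/p)$ so small that $|\nabla g|$ is bounded away from zero on the unit sphere, and small enough for the proof of Theorem 5.1.

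Put $S=\{g\ge0\}$, $X_n=\mathbb R\times H_n$ and $S_n=S\cap X_n$. The constraint $g\ge0$ is strongly $p$-regular on $X$ and on every $X_n$, with a constant independent of $n$. On $X_n$ it belongs to the completely degenerate case of [3].

**Theorem 4.2** (Lower bound for the order)**.** *Let $2\le q\le p-2$.*

*(a) The set $S$ has no strongly $q$-regular reformulation whose slack function has a modulus.*

*(b) For all $\alpha,\kappa>0$ and every modulus $\omega$ there is $n_0$ with the following property. For $n\ge n_0$, the set $S_n$ has no reformulation that is strongly $q$-regular with constant $\alpha$, has $\|Q\|\le\kappa$, and has a slack function with modulus $\omega$ and $|s(x)|\le\kappa|x|$.*

Neither statement restricts the number of slack variables or constraints.

### 4.2. An approximate derivation

Fix $n$, and let $\xi=(\xi^1,\dots,\xi^p)$ be a standard Gaussian vector in $H_n$. Write $\partial^j_i=\partial/\partial\xi^j_i$. Put $\Theta=n^{-(p-1)/2}\Gamma_n$, so that

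$$\|\Theta\|\le C_0n^{-(p-2)/2},\qquad \|\Theta\|_D\le C_0n^{-1/2}\quad(2\le|D|\le p-2). \tag{9}$$

Define operators on polynomials by

$$a_i=\partial_i^p,\qquad b_i=\sum_{i_1,\dots,i_{p-1}}\Theta_{i_1\dots i_{p-1}i}\,\partial^1_{i_1}\cdots\partial^{p-1}_{i_{p-1}},\qquad A=\sum_{i=1}^n(b_i^*a_i-a_i^*b_i).$$

They act coordinatewise on polynomials with values in a Hilbert space. The operator $A$ is skew-symmetric and raises the degree by at most $p-2$. If $w$ is a polynomial, and $h$ and all its derivatives have polynomial growth, then

$$\mathbb E\langle h,Aw\rangle=\sum_i\mathbb E\big(\langle b_ih,a_iw\rangle-\langle a_ih,b_iw\rangle\big). \tag{10}$$

Let $F=\Theta(\xi^1,\dots,\xi^{p-1},\cdot)\in\mathbb R^n$. Directly from the definitions,

$$A1=0,\qquad A\xi^j=0\ \ (j<p),\qquad A\xi^p=F,\qquad \mathbb E|F|^2=n. \tag{11}$$

Although $A$ involves $p$ raising and lowering operators, its norm grows only linearly with the degree. This will allow us to exponentiate it.

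**Lemma 4.3.** *There are constants $C_1,C_2\ge1$ such that every polynomial $w$ of degree at most $k$, where $k\ge1$, satisfies*

$$\|Aw\|_2\le C_1k\|w\|_2\qquad\text{if }n\ge k+2p, \tag{12}$$

$$\|A^jw\|_{2p}\le C_2^{k+j}\,j!\,\|w\|_2\qquad\text{if }n\ge k+(j+1)p. \tag{13}$$

*Proof.* Multiplication by $\xi^j_i$ equals $\partial_i^j+(\partial_i^j)^*$. By (4), a polynomial $h$ of degree at most $n$ therefore satisfies

$$\mathbb E\,|\xi^j|^2|h|^2\le6n\|h\|_2^2. \tag{14}$$

Let $w$ be scalar and of pure level $k\le n-p$. Consider the vector

$$V=\Theta(\nabla_{\xi^1}w,\xi^2,\dots,\xi^{p-1},\cdot)\in\mathbb R^n.$$

By (9),

$$|V|\le C_0n^{-(p-2)/2}\,|\nabla w|\,|\xi^2|\cdots|\xi^{p-1}|.$$

Apply (14) successively to $\nabla w$, to $\nabla w\otimes\xi^2$, and so on. This gives $\|V\|_2^2\le C_0^26^{p-2}k\|w\|_2^2$.

The component of $V_i$ of level $k-p+1$ is obtained by replacing each multiplication by the corresponding derivative. It is therefore $b_iw$. Hence

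$$\sum_i\|b_iw\|_2^2\le C_0^26^{p-2}k\|w\|_2^2.$$

By orthogonality, this holds for all vector-valued polynomials of degree at most $k\le n-p$. Now (10) with $h=Aw$, together with (4), gives $\|Aw\|_2\le C\sqrt{k(k+p)}\,\|w\|_2$. This proves (12).

To get (13), iterate (12), use $\prod_{l<j}(k+lp)\le p^j2^{k+j}j!$, and apply (5). ∎

**Lemma 4.4** (Approximate chain rule)**.** *Let $Q$ be a polynomial of degree at most $p-2$ between Hilbert spaces. Let $z(\xi)$ be a polynomial of degree at most $k$ with $\|z\|_2\le M$. Then*

$$\|Q'(z)Az-A(Q(z))\|_2\le C(k,M)\,\|Q\|\,n^{-1/2}.$$

*Proof.* Let $T$ be a bounded $(d+1)$-linear form with $d\le p-2$, and let $w_0,\dots,w_d$ be polynomials of degree at most $k$. We claim that

$$\Big|\sum_{l=0}^d\mathbb E\,T(w_0,\dots,Aw_l,\dots,w_d)\Big|\le C(k)\,n^{-1/2}\|T\|\prod_l\|w_l\|_2. \tag{15}$$

For a map $\pi:\{1,\dots,p\}\to\{0,\dots,d\}$, put

$$T_\pi=\sum_{i_1,\dots,i_p}\Theta_{i_1\dots i_p}\,T\Big(\prod_{\pi(j)=0}\partial^j_{i_j}\,w_0,\ \dots,\ \prod_{\pi(j)=d}\partial^j_{i_j}\,w_d\Big).$$

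Apply (10) to the $l$th term of (15), with $w=w_l$ and $\langle h,\cdot\rangle=T(w_0,\dots,\cdot,\dots,w_d)$. Expand by the Leibniz rule and sum over $l$.

The positive terms give the sum of $\mathbb ET_\pi$ over all $\pi$ with $\pi(j)\ne\pi(p)$ for every $j<p$. The negative terms cancel exactly those $\pi$ in this sum that are constant on $\{1,\dots,p-1\}$.

Each remaining $\pi$ takes at least two and at most $d\le p-2$ values on $\{1,\dots,p-1\}$. It therefore has a fibre $D=\pi^{-1}(l)$ with $2\le|D|\le p-2$. Splitting the indices according to $D$, we can write

$$T_\pi=\sum_{\mathbf i,\mathbf j}\Theta_{\mathbf i\mathbf j}\langle U_{\mathbf i},V_{\mathbf j}\rangle.$$

Here $U_{\mathbf i}$ is the corresponding derivative of $w_l$, and $V_{\mathbf j}$ represents $T$ with all its other arguments filled. Thus

$$|T_\pi|\le\|\Theta\|_D\Big(\sum_{\mathbf i}|U_{\mathbf i}|^2\Big)^{1/2}\Big(\sum_{\mathbf j}|V_{\mathbf j}|^2\Big)^{1/2}\le C_0n^{-1/2}\|T\|\prod_{l'=0}^d\big|\nabla^{|\pi^{-1}(l')|}w_{l'}\big|,$$

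where the derivatives carry the Hilbert–Schmidt norm. Hölder's inequality, (4) and (5) now give (15).

Write $Q=\sum_dB_d$ and let $h=Q'(z)Az-A(Q(z))$. This is a polynomial of degree at most $p(k+1)$. Apply (15), with this degree bound, to $T=\langle\cdot,B_d(\cdot,\dots,\cdot)\rangle$, $w_0=h$ and $w_1=\dots=w_d=z$. Since $A$ is skew-symmetric, the sums inside the absolute value add up over $d$ to $\|h\|_2^2$. The lemma follows. ∎

The next lemma handles an unlimited number of inequalities.

**Lemma 4.5.** *Let $v(\xi)$ be an $\ell^2(I)$-valued polynomial of degree at most $k$, where $k\ge1$ and $n\ge k+2p$. Then*

$$|\mathbb E\langle v^-,Av\rangle|\le C(k)\,n^{-1/(2p)}\|v\|_2^2.$$

*Proof.* The coordinates in $I_0$ contribute zero by skew-symmetry. By homogeneity and summation over $I_+$, it suffices to estimate $\mathbb E\min(w,0)Aw$ for a scalar polynomial $w$ with $\|w\|_2=1$.

Put $\mu=n^{-1/(2p)}$, and mollify $\min(\cdot,0)$ at scale $\mu$. This gives a smooth function $\chi$ with $|\chi-\min(\cdot,0)|\le\mu$ and $|\chi^{(l)}|\le C\mu^{1-l}$ for $1\le l<p$. By (12), replacing $\min(w,0)$ by $\chi(w)$ costs at most $C_1k\mu$. By (10),

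$$\mathbb E\,\chi(w)Aw=\sum_i\mathbb E\big(b_i(\chi(w))-\chi'(w)\,b_iw\big)\,a_iw.$$

The chain rule expands the right side into terms indexed by the partitions of $\{1,\dots,p-1\}$ into $l\ge2$ blocks. Each term is the expectation of $\chi^{(l)}(w)$ times the pairing of $\Theta$ with a tensor product of derivatives of $w$. There is one derivative for each block and one for position $p$.

Let $D$ be a block with at least two elements, or $D=\{1,2\}$ if all blocks are singletons. Then $2\le|D|\le p-2$, and the tensor product splits across $D$. By (9), (4) and (5), the term is at most $C(k)\mu^{2-p}n^{-1/2}=C(k)\mu^2$ in absolute value. ∎

### 4.3. Proof of the main theorem

We first prove a statement that assumes neither regularity nor exact feasibility.

**Theorem 4.6.** *There is $c=c(p)>0$ such that, for all $\kappa\ge1$, $\delta>0$ and every modulus $\omega$, there are $\eta>0$ and $n_0$ with the following property.*

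*Let $n\ge n_0$, and let $Q:X_n\times Y\to\ell^2(I)$ be a polynomial of degree at most $p-2$ with $\|Q\|\le\kappa$. Suppose that a map $\sigma:S_n\cap\{|x|\le3\}\to Y$ satisfies*

$$|\sigma(x)|\le\kappa,\qquad|\sigma(x)-\sigma(x')|\le\omega(|x-x'|),\qquad|Q(x,\sigma(x))^-|\le\eta.$$

*Then there is a point $(x,y)$ with*

$$1\le|x|\le2,\qquad|y|\le\kappa+1,\qquad|Q(x,y)^-|\le\delta,\qquad g(x)\le-c.$$

*Proof.* Define the following constants, which depend only on $p$:

$$\theta_0=\frac1{4C_2^3},\qquad c_1=\frac{\theta_0}{4C_0p^{p/2}},\qquad c_2=\frac{c_1^2}{(2C_2)^{2p}},\qquad c=\frac{\varepsilon c_1}2.$$

We may assume that $\delta\le1$ is so small that $\big||u|^2-1\big|\le\delta$ implies $|g_0(1,u)|\le c$. Append to $Q$ the equation $|u|^2-1=0$ and the inequality $\kappa^2-|y|^2\ge0$, and call the result $\widetilde Q$. It still has degree at most $p-2$.

(1) *A nearly feasible polynomial.* Put $u=\xi/\sqrt{pn}$. Then

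$$\varphi(u)=\frac{\langle F,\xi^p\rangle}{C_0p^{p/2}n}. \tag{16}$$

Both $\varphi(u)$ and $|u|^2-1$ are $O(n^{-1/2})$ in $L^2$, and hence in $L^{2p}$ by (5). Define

$$\bar u=\frac u{\max(1,|u|)},\qquad\Psi(u)=\big(1+|\varphi(\bar u)|,\ \bar u\big).$$

The map $\Psi$ is $(p+1)$-Lipschitz, and $|\Psi|\le3$. Its values lie in $S_n$, since $g_0(t,\bar u)\ge t-1$ for $t\ge1$. Moreover, $\|\Psi(u)-(1,u)\|_{2p}=O(n^{-1/2})$.

Apply Lemma 2.5 to $\sigma\circ\Psi$ with accuracy $\eta\le1$. We obtain a polynomial $\tilde w$ of degree at most $k$, where $k\ge1$ depends only on $p,\kappa,\omega,\eta$. Put $z=(1,u,\tilde w)$, so that $\|z\|_2\le\kappa+3$.

Compare $z$ with $(\Psi(u),\sigma(\Psi(u)))$. Hölder's inequality gives

$$\|\widetilde Q(z)^-\|_2\le C(\kappa)\,(\eta+n^{-1/2}).$$

We fix $\eta$, and with it $k$, so that for all large $n$,

$$\mathbb E|\widetilde Q(z)^-|^2\le c_2\delta^2/4. \tag{17}$$

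(2) *The exponential almost preserves feasibility.* For $J\ge2$, $n\ge k+(J+2)p$ and $|\theta|\le\theta_0$, put

$$z_\theta=\sum_{j=0}^J\frac{\theta^j}{j!}A^jz.$$

Its derivative in $\theta$ satisfies $\dot z_\theta-Az_\theta=-\theta^JA^{J+1}z/J!$. Since $C_2\theta_0\le1/2$, estimate (13) gives

$$\|z_\theta\|_{2p}\le2C_2^k\|z\|_2,\qquad\|\dot z_\theta-Az_\theta\|_{2p}\le C_2^{k+1}(J+1)2^{-J}\|z\|_2. \tag{18}$$

Write $v=\widetilde Q(z_\theta)$. Then

$$\frac12\frac d{d\theta}\mathbb E|v^-|^2=\mathbb E\langle v^-,Av\rangle+\mathbb E\big\langle v^-,\widetilde Q'(z_\theta)Az_\theta-Av\big\rangle+\mathbb E\big\langle v^-,\widetilde Q'(z_\theta)(\dot z_\theta-Az_\theta)\big\rangle.$$

By (18) and Hölder's inequality, the last term is at most $C(\kappa,k)(J+1)2^{-J}$ in absolute value, with a constant independent of $J$ and $n$. By Lemmas 4.4 and 4.5, the first two terms are at most $C(\kappa,k,J)\,n^{-1/(2p)}$ in absolute value for large $n$.

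Choose first $J$ and then $n_0$ large. Integrating from $0$ to $-\theta_0$ and using (17), we get $\mathbb E|\widetilde Q(z_{-\theta_0})^-|^2\le c_2\delta^2/2$. Therefore

$$\mathbb P\big(|\widetilde Q(z_{-\theta_0})^-|>\delta\big)\le c_2/2. \tag{19}$$

(3) *The exponential changes $\varphi$.* By (11), we have $z_{-\theta_0}=(1,\hat u,\hat y)$ with

$$\hat u=(pn)^{-1/2}\big(\xi^1,\dots,\xi^{p-1},\ \xi^p-\theta_0F+E\big),$$

where $E$ collects the terms with $j\ge2$. Estimate (13), applied to $\xi^p$, gives

$$\|E\|_2\le2C_2^3\theta_0^2\sqrt n=\theta_0\sqrt n/2.$$

The vector $F$ depends only on the first $p-1$ blocks, which have not changed. Also $\mathbb E\langle F,\xi^p\rangle=0$ and $\mathbb E|F|^2=n$. As in (16), it follows that

$$\mathbb E\varphi(\hat u)=\frac{\mathbb E\langle F,\xi^p-\theta_0F+E\rangle}{C_0p^{p/2}n}\le-2c_1.$$

Estimate (13), applied to $u$, gives $\|\varphi(\hat u)\|_2\le\|\hat u\|_{2p}^p\le(2C_2)^p$. By the Cauchy–Schwarz inequality,

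$$2c_1\le c_1+(2C_2)^p\,\mathbb P\big(\varphi(\hat u)\le-c_1\big)^{1/2}.$$

Thus $\varphi(\hat u)\le-c_1$ with probability at least $c_2$.

In view of (19), some value of $\xi$ gives both $\varphi(\hat u)\le-c_1$ and $|\widetilde Q(1,\hat u,\hat y)^-|\le\delta$. Take $x=(1,\hat u)$ and $y=\hat y$. The two appended constraints give the bounds on $|x|$ and $|y|$, and $g(x)\le c-\varepsilon c_1=-c$. ∎

*Proof of Theorem 4.2.* Consider a reformulation of $S$, or of $S_n$, with constants $\alpha$ and $\kappa\ge1$ and modulus $\omega$ as in (b). Let $\Lambda=\Lambda(p)$ be a Lipschitz constant of $g$ on the ball of radius 3. Lemma 2.4, with $R=3\kappa+3$ and accuracy $\min(1/2,c/(2\Lambda))$, provides a number $\delta$. Let $\eta$ and $n_0$ be given by Theorem 4.6 for $3\kappa$, $\delta$ and $3\omega$, and let $n\ge n_0$.

Put $\sigma(x)=s(\tau x)/\tau$ on $S_n\cap\{|x|\le3\}$. For small $\tau$, this map is bounded by $3\kappa$ and satisfies $|\sigma(x)-\sigma(x')|\le3\omega(|x-x'|)$. Since $G^\tau(x,\sigma(x))^-=0$, relation (2) also gives $|Q(x,\sigma(x))^-|\le\eta$.

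Apply Theorem 4.6 to the restriction of $Q$ to $X_n\times Y$. It yields a point $h=(x,y)$ with $1\le|h|\le R$, $|Q(h)^-|\le\delta$ and $g(x)\le-c$.

By Lemma 2.4, for every small $\tau$ there is $h'=(x',y')$ within $1/2$ of $h$ such that $\tau h'\in Z$ and $g(x')\le-c/2$. Thus $Z$ contains points arbitrarily close to the origin whose first component violates $g\ge0$. This contradicts Definition 2.3 and proves both parts. ∎

**Corollary 4.7** (The hierarchy is strict)**.** *For every $q\ge2$ there is a strongly $(q+1)$-regular system of countably many constraints on a Hilbert space whose feasible set has no strongly $q$-regular reformulation with a slack function that has a modulus.*

*Proof.* Take $p=q+2$ and the system that Theorem 3.2 gives for (8), with its Lipschitz slack function $s$. Suppose that its feasible set had such a reformulation, with slack function $s_1$. This would also be a reformulation of $S$, with slack function $(s(x),s_1(x,s(x)))$. That function has a modulus, contrary to Theorem 4.2. ∎

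## 5. Continuous slack variables and 2-regularity

The modulus in Theorem 4.2 cannot be replaced by continuity alone.

**Theorem 5.1.** *The feasible set $S$ of the constraint (8) has a strongly 2-regular reformulation with a continuous, positively homogeneous slack function.*

*Proof.* Let $(f_j)$ be dense in the unit ball of $H$. Then $\gamma\mapsto\sum_j\gamma_jf_j$ maps the open unit ball of $\ell^1$ onto that of $H$. By the Bartle–Graves theorem [2, Chapter 1], this map has a continuous right inverse $\gamma(u)$ with $\|\gamma(u)\|_{\ell^1}\le2|u|$.

For $|u|\le1$, give the points $\pm2f_j$ the weights $\max(\pm\gamma_j(u),0)/2$, and give the remaining weight to $0$. List these points as $(e_j)$ and take square roots of the weights. We obtain a unit vector $y_0(u)\in\ell^2$, continuous in $u$, with $\sum_jy_{0j}(u)^2e_j=u$.

For an arbitrary unit vector $y_0\in\ell^2$, put $w=\sum_jy_{0j}^2e_j$, so that $|w|\le2$. Let $2M$ bound $\|\varphi''\|$ on the ball of radius 2. For a unit vector $v=(t,u)$, define

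$$\beta(v,y_0)=g_0(v)+\varepsilon\big(\varphi(w)+\langle\nabla\varphi(w),u-w\rangle-M|u-w|^2\big).$$

By Taylor's formula, $\beta\le g(v)$, with equality when $y_0=y_0(u)$. This gives condition (a) of Lemma 3.1.

The function $\beta$ and its gradient in $v$ differ from $g_0$ and $\nabla g_0$ by $O(\varepsilon)$. The radial part of $\nabla g_0$ is $pg_0(v)v$, and $|\nabla g_0|$ is bounded away from zero. So (b) holds when $\varepsilon$ and $\alpha$ are small in terms of $p$.

It remains to compute $\beta$ by quadratic steps. The vector $w$ is a bounded quadratic function of $y_0$. The tensor $y_0^{\otimes(p-1)}\in\ell^2(\mathbb N^{p-1})$ is obtained by successive bilinear steps. Write $\nabla\varphi(w)=B[w]^{p-1}$. Then

$$\nabla\varphi(w)=\sum_{j_1,\dots,j_{p-1}}(y_{0j_1}\cdots y_{0j_{p-1}})^2\,B(e_{j_1},\dots,e_{j_{p-1}}).$$

The vectors $B(e_{j_1},\dots,e_{j_{p-1}})$ are uniformly bounded, so this is a bounded quadratic function of $y_0^{\otimes(p-1)}$. Finally, $\varphi(w)=\langle\nabla\varphi(w),w\rangle/p$, and $g_0$ is a polynomial in the two scalars $t$ and $|u|^2$.

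Lemma 3.1 now applies with $q=2$. The choice $y_0=y_0(u)$ gives a slack function equal to $|x|$ times a bounded continuous function of $x/|x|$. ∎

## 6. Examples

**Example 6.1** (The power slack variable)**.** Let $p\ge4$ be even. The device of [3] turns (8) into the equation $g(x)-s^p=0$. Its gradient is bounded away from zero on the unit sphere, so it is strongly $p$-regular. The slack function $g^{1/p}$ has modulus $\omega(d)=Cd^{1/p}$ and is not Lipschitz. This is why Theorem 4.2 allows an arbitrary modulus. By Theorems 3.2 and 4.2, the least order of a strongly regular reformulation of (8) whose slack function has a modulus is exactly $p-1$.

**Example 6.2** (A convex cone)**.** Take $p=4$ and add the constraint $t\ge0$ to (8). The feasible set becomes

$$\big\{(t,u):\ t\ge(|u|^4-\varepsilon\varphi(u))^{1/4}\big\}.$$

The quartic under the root is positive for $u\ne0$, and its Hessian is at least $(4-12\varepsilon)|u|^2$ times the identity. Its fourth root is therefore a norm, and the feasible set is a convex perturbation of the second-order cone.

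The proof of Theorem 4.6 evaluates $\sigma$ only at the points $\Psi(u)$, where $t\ge1$. So the proof of Theorem 4.2 applies unchanged. This convex cone has no strongly 2-regular reformulation whose slack function has a modulus, even if nonconvex constraints are allowed.

## 7. Comparison with other work and concluding remarks

Higher-order optimality conditions are developed in [3, 4, 12, 20], and recent higher-order covering theorems appear in [19]. These works draw conclusions from regularity of a given order. Theorem 4.2 and Corollary 4.7 concern the least order attainable over all reformulations in the class considered. I know of no earlier lower bound of this kind. They support the attention paid in [3] to the case $p>2$, although Theorem 3.2 removes that case in each fixed dimension.

Substituting new variables for products is standard in polynomial optimization; see [7]. Section 3 adds the normalization needed to retain regularity at a degenerate point. Ding and Wright [5] and Levin, Kileel and Boumal [13] study how squared variables and smooth parametrizations affect stationarity. Li and Fukuda [14] give an obstruction to the linear independence constraint qualification for smooth slack mappings of the exponential cone. Those obstructions arise in fixed dimension, whereas ours appears only as the dimension grows.

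The closest results in functional analysis concern explicit representations. Nemirovskii and Semenov [17] and Hájek [8] studied uniform approximation by polynomials and by algebras generated by polynomials of lower degree. Varopoulos [21] used random forms to separate multilinear norms from operator norms, and a related use of quartic forms appears in [1]. Lemma 4.1 is a standard estimate of that type. Theorem 4.6 goes further by treating implicit systems of equations and inequalities, with no differentiability assumption on the slack function. For sections of linear quotient maps, the difference between continuity and uniform continuity was studied by Kalton [11].

Three ingredients of the proof have known origins. The analytic continuation in Lemma 2.5 follows the treatment of tail spaces by Mendel and Naor [15]. The passage from (12) to an exponential is Nelson's analytic vector argument [16]. The operator $A$ is motivated by the principle that a Gaussian polynomial of pure level with small contractions behaves like a new Gaussian variable [18].

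The result has three limits. We do not give a rate at which the constants in Theorem 4.2(b) must deteriorate. Slack variables and residuals are measured in Hilbert norms, and the proof does not cover general Banach norms. The constraints of a reformulation are equations and coordinatewise inequalities, so matrix inequalities are not covered.
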